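# Tied ReLUs Form a Well-Conditioned Basis on the Disk, but Not on Higher-Dimensional Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Shenouda, Zhou and Nowak tie ReLUs into groups that act as one compactly supported activation function. They prove that a dyadic family of such neurons on an interval has Gram matrices with bounded condition number. We ask whether this persists with several inputs, when the neurons must also approximate every target. On the disk it does. We construct one activation, made of finitely many ReLUs, and a complete sequence of neurons whose Gram matrices have condition number below 10 at every width. The first $K$ neurons attain the optimal rate $K^{-s/2}$ on the Sobolev space $H^s$, for $s$ up to any prescribed value below $3/2$. We then show that two is the largest possible dimension. On a ball of dimension three or more, every complete sequence of neurons with finitely many activations of this type has condition numbers tending to infinity.

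## 1 Introduction

An implicit neural representation (INR) stores an image as a network that maps coordinates to intensities. ReLU networks are slow to fit such data, in part because their neurons are strongly correlated. Shenouda et al. (2024) address this by tying seven ReLUs together so that they form a B-spline wavelet, which they call a BW-ReLU neuron.

Let $\sigma(z)=\max\{0,z\}$. We call a nonzero function

$$\psi(z)=\sum_{i=1}^{r}a_i\,\sigma(z-z_i)$$

a *ReLU spline* if it has compact support. These are the compactly supported continuous piecewise linear functions with finitely many knots, and the BW-ReLU is one of them. Consider the shallow network

$$g(x)=\sum_{k=1}^K v_k\,g_k(x),\qquad g_k(x)=c_k\,\psi(w_k^Tx-b_k),$$

where the $c_k$ are normalizing constants. It is a ReLU network with $rK$ neurons. The speed at which gradient descent fits the output weights $v_k$ is governed by the condition number $\kappa(\mathbf G_K)$ of the Gram matrix $\mathbf G_K=(\langle g_i,g_k\rangle)_{i,k\le K}$.

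The main theorem of Shenouda et al. gives $\kappa(\mathbf G_K)=\mathcal O(1)$ for one family of neurons. It concerns a single input, whereas images have two, and it gives no approximation guarantee. Asking for both bounded condition numbers and a dense span amounts to asking that the neurons form a Riesz basis. Our contributions are:

1. **A well-conditioned basis of neurons for two inputs.** On the disk, a single ReLU spline generates a Riesz basis with $\kappa(\mathbf G_K)<10$ and optimal Sobolev approximation rates. Gradient descent reaches these rates in $\mathcal O(\log K)$ steps.
2. **A sharp limit on the dimension.** On the ball in $\mathbb R^d$, $d\ge3$, no finite set of ReLU splines generates a Riesz basis, whatever the weights, biases and normalization.

## 2 Related Works

For one input, Hong et al. (2022) and Zhang et al. (2023) quantify the poor conditioning of ReLU features. Hat functions (Hong et al., 2022) and spline wavelets on an interval (Chui and Quak, 1992) are remedies. For $d$ inputs, Liu et al. (2026) prove $\kappa\asymp K^{(d+3)/d}$ for smoothly localized ReLUs with quasi-uniform parameters. Bi and Deng (2026) study Gaussian and tanh-difference neurons with optimal Sobolev rates, and obtain $\kappa\le\exp(C\sqrt K)$ in the plane.

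The closest positive results are the Riesz bases of triangle waves of Daubechies et al. (2022) and Schneider and Vybíral (2023). They exist on cubes of every dimension and have optimal bounds $2/3$ and $3/2$ (Antezana et al., 2026; Billner and Schneider, 2026). Their activations are periodic, so the number of ReLUs in a basis element grows with its frequency. In the plane, a shallow network needs order $K^{3/2}$ ReLUs for the first $K$ elements. Ours needs $\mathcal O(K)$.

Neurons with wavelet activations are ridgelets. Candès (1999) constructed redundant frames of them. Donoho (2000) constructed orthonormal ridgelets, which are no longer ridge functions. We know of no earlier Riesz basis of true ridgelets in more than one dimension.

Our construction combines the ridge polynomials of Logan and Shepp (1975), the local cosine folding of Coifman and Meyer (1991), and interlaced sampling from tomography (Rattey and Lindgren, 1981). Passing from ridge polynomials to neurons is an idea of Petrushev (1998). Our impossibility proof adapts the stationary limits and boundary crossing with which Ortega-Cerdà (2026) excluded Riesz bases of exponentials on balls, a result obtained independently by Wan (2026).

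## 3 Removing the Ill-Conditioning in Two Dimensions

We first recall the univariate result.

**Theorem 3.1** (Shenouda et al., 2024). *Let $\psi$ be the BW-ReLU. The $K=2^J-1$ neurons $2^{j/2}\psi(2^j\tfrac32(x+1)-k)$, with $0\le j<J$ and $0\le k<2^j$, satisfy $\kappa(\mathbf G_K)=\mathcal O(1)$ in $L^2[-1,1]$.*

All of these neurons but the first vanish on $[1/3,1]$, so the family is not complete. On an interval this is repaired by the wavelets of Chui and Quak (1992). In the plane there is a new difficulty. Resolving frequency $n$ takes about $n$ directions, but each neuron occupies a whole band of frequencies. A full set of neurons for the top of the band is therefore redundant at the bottom.

We handle this first for polynomials. Let $B^d$ be the unit ball of $\mathbb R^d$, and give $B^2$ the measure $dx/\pi$. Write $u_\theta=(\cos\theta,\sin\theta)$ and $U_{n-1}(\cos\gamma)=\sin n\gamma/\sin\gamma$. Fix an integer $Q\ge4$ and define frequency bands by

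$$n_0=1,\qquad L_j=\lceil n_j/Q\rceil,\qquad n_{j+1}=n_j+L_j,\qquad M_j=n_j+n_{j+1}.$$

Then $L_j\le n_j$ and $L_j\le L_{j+1}\le2L_j$. Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1/8,\infty)$. The window of band $j$ is

$$h_j(n)=\omega\Big(\frac{n_j-n}{L_j}\Big)\,\omega\Big(\frac{n-n_{j+1}}{L_{j+1}}\Big)\Big[1+\omega\Big(\frac{n-n_j}{L_j}-\frac12\Big)\Big].$$

It vanishes outside $(n_j-L_j/8,\,n_{j+1}+L_j/4)$.

For even $j$ let $\mathrm{cs}_j=\cos$ and $0\le k\le L_j$. For odd $j$ let $\mathrm{cs}_j=\sin$ and $0<k<L_j$. *Level* $j$ consists of the indices $\alpha=(j,m,k)$ with $0\le m<M_j$ and $m\equiv k\pmod 2$. Put $\theta_m=\pi m/M_j$ and $\gamma_k=\pi k/L_j$. Let $\epsilon_k=2^{-1/2}$ for $k\in\{0,L_j\}$ and $\epsilon_k=1$ otherwise. Define the ridge polynomials

$$p_\alpha(x)=\frac{2\epsilon_k}{\sqrt{L_jM_j}}\sum_{n\ge1}\sqrt n\,h_j(n)\,\mathrm{cs}_j\big((n-n_j)\gamma_k\big)\,U_{n-1}(u_{\theta_m}^Tx).\tag{1}$$

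**Proposition 3.2.** *The $p_\alpha$ have dense span in $L^2(B^2)$, and*

$$\|c\|_{\ell^2}\le\Big\|\sum_\alpha c_\alpha p_\alpha\Big\|\le3\|c\|_{\ell^2}.$$

See Appendix A for the proof. The parity condition on $m$ and $k$ removes the redundancy exactly. It also couples successive bands in infinite chains. These chains are stable because each window is twice as high at its lower end as at its upper end.

For large $Q$, most $p_\alpha$ are close to shifted and dilated copies of one oscillating profile. Approximating that profile by ReLUs leads to our main result.

**Theorem 3.3.** *Fix $0<s_*<3/2$. There are a ReLU spline $\psi$ and parameters $w_k\in\mathbb R^2$, $b_k\in\mathbb R$, $c_k>0$ such that the neurons $g_k(x)=c_k\psi(w_k^Tx-b_k)$, $k\ge1$, form a Riesz basis of $L^2(B^2)$. For every $K$:*

*(i) The eigenvalues of $\mathbf G_K$ lie in $[0.94,\,9.19]$. In particular, $\kappa(\mathbf G_K)<10$.*

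*(ii) For $0<s\le s_*$ and $f\in H^s(B^2)$,*

$$\min_{v\in\mathbb R^K}\Big\|f-\sum_{k=1}^Kv_kg_k\Big\|\le C\,K^{-s/2}\|f\|_{H^s},$$

*with $C$ independent of $K$ and $f$.*

Appendix B contains the proof. The rate in (ii) is the order of the Kolmogorov width of the unit ball of $H^s$, so no $K$-dimensional space has a better one. The activation is not the BW-ReLU. Its number of ReLUs depends only on $s_*$, but we do not estimate that number.

**Corollary 3.4.** *Run gradient descent on $\frac12\|f-\sum_{k\le K}v_kg_k\|^2$ from $v=0$ with step size $1/5$. For $0<s\le s_*$, the network $f_t$ after $t$ steps satisfies*

$$\|f-f_t\|\le(6/7)^t\|f\|+CK^{-s/2}\|f\|_{H^s}.$$

Indeed, each step multiplies the coefficient error by $I-\mathbf G_K/5$. This matrix commutes with $\mathbf G_K$ and has norm less than $6/7$.

## 4 Conditioning and Dimension

Theorem 3.3 has no analogue for three or more inputs, even if several activations are allowed.

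**Theorem 4.1.** *Let $d\ge3$ and let $\mathcal A$ be a finite set of ReLU splines. Let $g_k(x)=c_k\psi_k(w_k^Tx-b_k)$ with $\psi_k\in\mathcal A$ and arbitrary $c_k,w_k,b_k$. If the $g_k$ have dense span in $L^2(B^d)$, then $\kappa(\mathbf G_K)\to\infty$.*

Here a singular matrix has $\kappa=\infty$. The theorem is proved in Appendix C, and it applies in particular to the BW-ReLU. The linear spline wavelets on an interval use finitely many shapes. Hence *finitely many ReLU splines can generate a Riesz basis of neurons for $L^2(B^d)$ if and only if $d\le2$.*

The threshold has a geometric source. After magnification near a hyperplane and a Fourier transform, neurons become weighted exponentials on the cone $\{(\xi,\eta)\in\mathbb R\times\mathbb R^{d-1}:|\eta|<|\xi|\}$. For $d=2$ the boundary of this cone consists of lines, which overlap their translates. For $d\ge3$ it meets each nontrivial translate in a set of surface measure zero.

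## 5 Conclusion

A fixed group of tied ReLUs can give bounded conditioning, completeness and optimal approximation on the disk. On balls of higher dimension, the first two properties are already incompatible. Our results concern fixed hidden parameters and the continuous $L^2$ loss. We leave open whether the BW-ReLU itself suffices on the disk, whether Theorem 3.3 holds on the square, and how fast $\kappa(\mathbf G_K)$ must grow for $d\ge3$.

## Appendix A. Proof of Proposition 3.2

We use the identity of Logan and Shepp (1975),

$$\big\langle U_{n-1}(u_\theta^Tx),\,U_{n'-1}(u_{\theta'}^Tx)\big\rangle=\frac{\delta_{nn'}}n\,U_{n-1}(\cos(\theta-\theta')).$$

Let $\mathcal I=\{(n,\ell):n\ge1,\ |\ell|<n,\ \ell\equiv n-1 \bmod 2\}$. Taking Fourier coefficients in $\theta$ and counting dimensions gives an orthonormal basis $(Z_{n,\ell})_{(n,\ell)\in\mathcal I}$ of $L^2(B^2)$, the Zernike basis, with

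$$U_{n-1}(u_\theta^Tx)=n^{-1/2}\sum_\ell e^{-i\ell\theta}Z_{n,\ell}(x).\tag{2}$$

Write $f_{n,\ell}=\langle f,Z_{n,\ell}\rangle$. Let $\mathcal B_j$ be the set of integers in $[n_j,n_{j+1}]$ for even $j$, and in $(n_j,n_{j+1})$ for odd $j$. These blocks partition the positive integers.

**An orthogonal basis on each level.** Fix $j$, and write $L=L_j$, $M=M_j$, $\tau=(-1)^j$. By (1) and (2),

$$\langle f,p_{j,m,k}\rangle=\sum_{(n,\ell)\in\mathcal I}h_j(n)f_{n,\ell}\,v_{n,\ell}(m,k),\qquad v_{n,\ell}(m,k)=\frac{2\epsilon_k}{\sqrt{LM}}\,\mathrm{cs}_j((n-n_j)\gamma_k)\,e^{i\ell\theta_m}.\tag{3}$$

We claim that the $v_{n,\ell}$ with $(n,\ell)\in\mathcal I$ and $n\in\mathcal B_j$ form an orthogonal basis for the sequences on level $j$.

Apart from the weight $\epsilon_k^2$, the summand of $\langle v_{n,\ell},v_{n',\ell'}\rangle$ is invariant under $k\mapsto-k$ and under $(m,k)\mapsto(m+M,k+L)$. Both maps preserve $m\equiv k$, because $M\equiv L \pmod 2$. The sum is therefore a quarter of the unweighted sum over the group $\{(m,k)\in\mathbb Z_{2M}\times\mathbb Z_{2L}:m\equiv k\}$, which has $2LM$ elements. Orthogonality of characters gives

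$$\langle v_{n,\ell},v_{n',\ell'}\rangle=\mathbf 1_\Gamma(n-n',\ell-\ell')+\tau\,\mathbf 1_\Gamma(n+n'-2n_j,\ell-\ell'),$$

where $\Gamma=\{(aL,bM):a,b\in\mathbb Z,\ a\equiv b\bmod2\}$.

Let $n,n'\in\mathcal B_j$. Then $|\ell-\ell'|\le n+n'-2<2M$. A term with $|\ell-\ell'|=M$ would need $|n-n'|=L$ or $n+n'-2n_j=L$. Either forces $n+n'=M$, which contradicts $|\ell-\ell'|\le n+n'-2$. So only $\ell=\ell'$ contributes, and then only $n=n'$. The squared norm is 2 if $n\in\{n_j,n_{j+1}\}$ and 1 otherwise.

There are $\sum_{n\in\mathcal B_j}n=M(L+\tau)/2$ such vectors. This is also the size of level $j$, since one of $M$ and $L+\tau$ is even. The claim follows.

**The remaining terms of (3).** For odd $j$ we have $v_{n_j,\ell}=v_{n_{j+1},\ell}=0$. The definition also gives

$$v_{n_j-r,\ell}=\tau v_{n_j+r,\ell},\qquad v_{n_{j+1}+r,\ell}=\tau v_{n_{j+1}-r,\ell},\qquad v_{n_{j+1}+r,\ell}=v_{n_j+r,\,\ell\pm M}.$$

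Below the block we use the first identity. Above it we use the second if $|\ell|<n_{j+1}-r$, and the third, with $\ell-M\operatorname{sgn}\ell$, if $|\ell|>n_{j+1}-r$. Parity excludes equality. In every case the right side is a multiple of a basis vector.

For $n\in\mathcal B_j$, let $(Af)_{n,\ell}$ be the coordinate of (3) along $v_{n,\ell}/\|v_{n,\ell}\|$. Then $A$ differs from the map $f\mapsto(\langle f,p_\alpha\rangle)_\alpha$ by a unitary on each level. It is a direct sum of operators of three types.

**Case 1: Pairs.** Let $0<r<L_j/8$ and $|\ell|<n_j-r$. Put $w=\omega(r/L_j)$. On the indices $(n_j+r,\ell)$ and $(n_j-r,\ell)$, the operator acts as

$$\begin{pmatrix}2&2\tau w\\-\tau w&1\end{pmatrix}.$$

The rows are orthogonal, so the singular values lie in $[1,2\sqrt2]$.

**Case 2: Chains.** Consider all indices $(n_j+r,\ell)\in\mathcal I$, over all $j$, with $0<r<L_j/4$ and $|\ell|>n_j-r$. The map

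$$\iota(n_j+r,\ell)=(n_{j+1}+r,\ \ell-M_j\operatorname{sgn}\ell)$$

sends this set injectively into itself, and

$$(Af)_{n_j+r,\ell}=2f_{n_j+r,\ell}+\omega(r/L_{j+1})\,f_{\iota(n_j+r,\ell)}.$$

Here $A=2I+S$ with $\|S\|\le1$. It has norm at most 3 and an inverse of norm at most 1.

**Case 3: All other indices.** Here $A$ is diagonal, with entries $h_j(n)\|v_{n,\ell}\|\in[1,2\sqrt2]$.

Thus $A$ is invertible, $\|A\|\le3$ and $\|A^{-1}\|\le1$. Taking adjoints proves the proposition. ∎

**Weighted norms.** For later use, define

$$\|f\|_s^2=\sum_jn_j^{2s}\sum_{n\in\mathcal B_j}\sum_\ell|f_{n,\ell}|^2,\qquad\|c\|_s^2=\sum_{\alpha=(j,m,k)}n_j^{2s}|c_\alpha|^2.$$

For $0\le s\le3/2$, the map $c\mapsto\sum c_\alpha p_\alpha$ and its inverse are bounded in these norms by an absolute constant. In Case 1 the two weights differ by a factor of at most $2^{3/2}$. In Case 2 we have $j\ge1$, so $n_{j+1}/n_j\le3/2$, and $S^*$ has weighted norm at most $(3/2)^{3/2}<2$.

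## Appendix B. Proof of Theorem 3.3

The *size* of a family $(F_\alpha)$ is the supremum, over $0\le s\le s_*$, of the operator norm of $c\mapsto\sum c_\alpha F_\alpha$ in the norms $\|\cdot\|_s$. By Appendix A and a Neumann series, there is an absolute $\varepsilon\in(0,0.01]$ with the following property. If $(g_\alpha-p_\alpha)$ has size at most $3\varepsilon$, then $c\mapsto\sum c_\alpha g_\alpha$ is an isomorphism for each such $s$, and

$$0.97\,\|c\|_0\le\Big\|\sum c_\alpha g_\alpha\Big\|\le3.03\,\|c\|_0.\tag{4}$$

We make three changes of size at most $\varepsilon$, in Steps 1, 3 and 4. Throughout, $L=L_j$, $M=M_j$ and $t=u_{\theta_m}^Tx=\cos\gamma$.

### Step 1: Replacing phases by shifts

Write $\mathrm{cs}_j((n-n_j)\gamma_k)=\cos(n\gamma_k-\delta_k)$, where $|\delta_k|\le\pi$ and $\delta_k$ does not depend on $n$. If $n_j\ge Q$, put $\gamma_k'=\gamma_k-\delta_k/n_j$, and define $\tilde p_\alpha$ by replacing this factor in (1) with $\cos n\gamma_k'$. If $n_j<Q$, put $\gamma_k'=\gamma_k$ and $\tilde p_\alpha=p_\alpha$. In both cases

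$$|L\gamma_k'-\pi k|\le\pi.\tag{5}$$

We estimate the change by a Taylor expansion, as in Duffin and Eachus (1942). For $n_j\ge Q$, the number $\rho_n=(n-n_j)/n_j$ satisfies $|\rho_n|\le3/Q$ on the support of $h_j$, and

$$\cos n\gamma_k'-\cos(n\gamma_k-\delta_k)=\sum_{r\ge1}\frac{\delta_k^r\rho_n^r}{r!}\operatorname{Re}\big[(-i)^re^{-i\delta_k}e^{in\gamma_k}\big].$$

The support of $h_j$ has length less than $2L$, and $|\ell|<M$ there. So, for either sign, the corresponding vectors $(4LM)^{-1/2}e^{\pm in\gamma_k+i\ell\theta_m}$ are orthonormal on $\mathbb Z_{2M}\times\mathbb Z_{2L}$. Since $h_j\le2$, the operator (3) changes in norm by at most $8(e^{3\pi/Q}-1)$.

Level $j$ involves only the blocks $\mathcal B_{j-1},\mathcal B_j,\mathcal B_{j+1}$. Hence $(\tilde p_\alpha-p_\alpha)$ has size at most $C/Q$ with $C$ absolute. Fix $Q$ so that this is at most $\varepsilon$. Constants may now depend on $Q$.

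### Step 2: A perturbation bound

Fix $a$ with $\max\{1,s_*\}<a<3/2$. Let $X$ be the space of real functions with finite norm $\|e\|_X=\sum_{i=0}^3\|z^ie\|_{H^a(\mathbb R)}$. For $e\in X$, define a ridge function $R_\alpha[e]$ by

$$\sin\gamma\cdot R_\alpha[e](x)=\sqrt L\sum_{\nu\in\mathbb Z}\Big[e\big(L(\gamma+2\pi\nu-\gamma_k')\big)-e\big(L(-\gamma+2\pi\nu-\gamma_k')\big)\Big].$$

For $n_j\ge Q$, Poisson summation gives

$$\tilde p_\alpha=\epsilon_kR_\alpha[\phi_j],\qquad\phi_j(z)=\int_0^\infty\sqrt{L\xi/M}\;h_j(L\xi)\sin(\xi z)\,d\xi.$$

Since $n_j/L_j\to Q$ and $L_{j+1}/L_j\to1+1/Q$, the odd entire functions $\phi_j$ converge in the Schwartz space to a function $\phi$.

**Lemma B.1.** *If $\int e_{j,k}=0$ and $\|e_{j,k}\|_X\le1$ for all $j,k$, then the family $(R_{j,m,k}[e_{j,k}])$ has size at most $C$.*

*Proof.* Let $f_{n,\ell}=0$ unless $n\in\mathcal B_i$. Put $G_\theta(\gamma)=\sum n^{-1/2}f_{n,\ell}e^{\mathrm i\ell\theta}\sin n\gamma$, where $\mathrm i=\sqrt{-1}$. By (2),

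$$\langle f,R_\alpha[e]\rangle=\frac2\pi\sqrt L\int_{\mathbb R}e\big(L(\gamma-\gamma_k')\big)G_{\theta_m}(\gamma)\,d\gamma.$$

At most $1+n/M$ integers $|\ell|<n$ lie in one residue class modulo $2M$. Therefore

$$\sum_m\|G_{\theta_m}\|_{L^2(0,2\pi)}^2\le C(1+n_j/n_i)\|f\|^2.\tag{6}$$

Write $\langle z\rangle=(1+z^2)^{1/2}$. By (5), the sum $\sum_{k,\nu}\langle L(\gamma+2\pi\nu-\gamma_k')\rangle^{-2}$ is uniformly bounded. For any $2\pi$-periodic $G$ and any functions $E_k$, Cauchy–Schwarz then gives

$$\sum_k\Big|\sqrt L\int_{\mathbb R} E_k\big(L(\gamma-\gamma_k')\big)G(\gamma)\,d\gamma\Big|^2\le C\sup_k\|\langle z\rangle E_k\|_{L^2}^2\,\|G\|_{L^2(0,2\pi)}^2.\tag{7}$$

If $i\le j$, integrate by parts and use $E_k(z)=\int_{-\infty}^ze_{j,k}$. The zero mean gives $|E_k(z)|\le C\langle z\rangle^{-5/2}$. The function $G$ is replaced by $G'/L$, which gains a factor $Cn_i/n_j$.

If $i>j$, use $E_k=(1-\partial_z^2)^{a/2}e_{j,k}$, for which $\|\langle z\rangle E_k\|_{L^2}\le C$. The $n$th coefficient of $G$ is divided by $\langle n/L\rangle^a$, which gains a factor $C(n_j/n_i)^a$.

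By (6) and (7), the part of the operator from level $j$ to block $\mathcal B_i$ has weighted norm at most $C(n_i/n_j)^{1/2+s}$ for $i\le j$, and at most $C(n_j/n_i)^{a-s}$ for $i>j$. Since $n_{j+1}/n_j\ge1+1/Q$, Schur's test finishes the proof. ∎

We also use the following observation.

$(*)$ Suppose the functions $e_\nu$ are continuous, piecewise smooth and supported in a fixed interval, and their derivatives have uniformly bounded variation. Then they are bounded in $X$. If they converge uniformly, they converge in $X$.

Indeed, the Fourier transforms of $z^ie_\nu$ are bounded by $C\langle\xi\rangle^{-2}$. Dominated convergence applies because $a<3/2$.

### Step 3: Passing to finitely many ReLU splines

Put $k^*=\min\{k,L-k\}$ and let $\delta>0$ be small.

**Case 1: Neurons away from the boundary.** For a ReLU spline $\chi$ with zero mean and $k^*\ge2$, define the neuron

$$I_\alpha[\chi]=\frac{\sqrt L}{\sin\gamma_k'}\,\chi\Big(\frac{L(\cos\gamma_k'-t)}{\sin\gamma_k'}\Big).$$

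At $\gamma=\gamma_k'+z/L$, the argument of $\chi$ is

$$\zeta(z)=L\sin(z/L)+\frac{\cos\gamma_k'}{L\sin\gamma_k'}\,L^2\big(1-\cos(z/L)\big).$$

Its derivative $\zeta'=\sin\gamma/\sin\gamma_k'$ is positive for $0<\gamma<\pi$. By (5), $L\sin\gamma_k'\ge2(k^*-1)$. So as $k^*\to\infty$, the map $\zeta$ tends to the identity with all derivatives on compact sets.

For large $k^*$ we thus have $I_\alpha[\chi]=R_\alpha[e_\alpha]$, where $e_\alpha=\zeta'\cdot(\chi\circ\zeta)$ for $0<\gamma<\pi$ and $e_\alpha=0$ elsewhere. Moreover $\int e_\alpha=\int\chi=0$, and $e_\alpha\to\chi$ in $X$ by $(*)$.

Cut off $\phi$ smoothly and interpolate it on a fine symmetric grid. By $(*)$, this gives an odd ReLU spline $\chi_0$ with $\|\chi_0-\phi\|_X<\delta$. Fix $k_0\ge2$ so that, for $\chi=\chi_0$, we have $\|e_\alpha-\phi_j\|_X<2\delta$ whenever $k^*>k_0$.

**Case 2: Neurons near the boundary.** Use upper signs if $k\le L/2$ and lower signs otherwise. For any ReLU spline $\chi$, define

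$$J_\alpha[\chi]=\pm L^{3/2}\chi\big(L^2(1\mp t)\big).$$

Put $z_\alpha=L\gamma_k'$ or $z_\alpha=L(\gamma_k'-\pi)$, respectively, so that $|z_\alpha|\le\pi(k^*+1)$. Direct substitution gives $J_\alpha[\chi]=R_\alpha[\frac12o(\cdot+z_\alpha)]$, with the odd function

$$o(z)=L\sin(z/L)\,\chi\big(L^2(1-\cos(z/L))\big)\,\mathbf 1_{|z|\le\pi L}.\tag{8}$$

Since $L^2(1-\cos(z/L))\ge2z^2/\pi^2$ for $|z|\le\pi L$, these functions are supported in a fixed interval. By $(*)$, they are bounded in $X$ uniformly in $L$, and they converge to $z\chi(z^2/2)$ as $L\to\infty$.

For $n_j\ge Q$ we likewise have $\tilde p_\alpha=R_\alpha[\frac12o_\alpha(\cdot+z_\alpha)]$, where

$$o_\alpha(z)=\epsilon_k\big[\phi_j(z-z_\alpha)+\phi_j(z+z_\alpha)\big].$$

The $o_\alpha$ with $k^*\le k_0$ form a precompact subset of $X$. Each is odd and entire, so it equals $zO(z^2/2)$ with $O$ entire. Cutting off and interpolating $O$ shows, by $(*)$, that $o_\alpha$ is a limit in $X$ of functions $z\chi(z^2/2)$.

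Hence there are a level $j_0$ with $n_{j_0}\ge Q$ and a finite list of ReLU splines with the following property. For $j\ge j_0$ and $k^*\le k_0$, some $\chi$ in the list, depending only on $(j,k)$, satisfies $J_\alpha[\chi]-\tilde p_\alpha=R_\alpha[e]$ with $\int e=0$ and $\|e\|_X<2\delta$.

**Case 3: The remaining indices.** There are finitely many. For each, interpolate the polynomial profile of $\tilde p_\alpha$ piecewise linearly on $[-1,1]$. The result equals $J_\alpha[\chi]$ for some ReLU spline $\chi$.

If $F$ is the interpolation error, the sine coefficients $F_n$ of $\sin\gamma\,F(\cos\gamma)$ are uniformly $\mathcal O(n^{-2})$ and tend to zero with the mesh size. Thus $\|F(t)\|_s^2\le\sum n^{2s_*}F_n^2$ can be made arbitrarily small.

Choose $\delta$ small and apply Lemma B.1 to Cases 1 and 2. After a total change of size at most $\varepsilon$, every function is $I_\alpha[\chi_0]$ or $J_\alpha[\chi_q]$ with $1\le q\le q_0$. The second form occurs only for bounded $k^*$.

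### Step 4: Passing to one activation

We store the auxiliary splines in the tail of $\chi_0$. Storing several profiles in one activation is an idea of Maiorov and Pinkus (1999).

The neuron $J_\alpha[\chi_q]$ uses $\chi_q$ only on $[0,\infty)$. So we may change $\chi_q$ on the negative axis to give it zero mean. Let all the $\chi_q$, including $\chi_0$, be supported in $[-T,T]$. For $\eta>0$ set

$$\psi=\sum_{q=0}^{q_0}\eta^q\chi_q(\cdot-2qT).$$

For $z\ge0$,

$$\eta^{-q}\psi(z+2qT)=\chi_q(z)+\sum_{q'>q}\eta^{q'-q}\chi_{q'}\big(z-2(q'-q)T\big).$$

Replace $I_\alpha[\chi_0]$ by $g_\alpha=I_\alpha[\psi]$, and $J_\alpha[\chi_q]$ by $g_\alpha=\eta^{-q}J_\alpha[\psi(\cdot+2qT)]$. The change is a finite sum of positive powers of $\eta$ times fixed families. Each of these has finite size:

- For $J_\alpha[\chi]$ with bounded $k^*$, this follows from (8) and Lemma B.1.
- For $I_\alpha[\chi]$ with $\int\chi=0$ and large $k^*$, it follows from Case 1 and Lemma B.1.
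- For bounded $k^*>k_0$, we have $I_\alpha[\chi]=\pm b^{-1}J_\alpha[\chi(\pm(\cdot-b')/b)]$. Here $b=L\sin\gamma_k'\ge2$ and $b'=L^2(1\mp\cos\gamma_k')$ are bounded, so (8), $(*)$ and Lemma B.1 apply again.

For small $\eta$ the change therefore has size at most $\varepsilon$. After harmless sign changes, each $g_\alpha$ has the form $c\,\psi(w^Tx-b)$ with $c>0$. Enumerate them by increasing level. They form a Riesz basis, and (4) gives (i).

### Step 5: Approximation

The operator $\mathcal L=1-\nabla\cdot(I-xx^T)\nabla$ is symmetric on $H^2(B^2)$, because $(I-xx^T)x=0$ on the circle. The Chebyshev differential equation and (2) give $\mathcal LZ_{n,\ell}=n^2Z_{n,\ell}$. Hence $\sum n^4|f_{n,\ell}|^2\le C\|f\|_{H^2}^2$. Interpolation with $L^2$ gives $\|f\|_s\le C\|f\|_{H^s}$ for $0\le s\le2$.

For $s\le s_*$ we can therefore write $f=\sum c_\alpha g_\alpha$ with $\|c\|_s\le C\|f\|_{H^s}$. If the $K$th neuron lies on level $j$, then $K\le n_{j+1}^2\le4n_j^2$. By (4), the sum of the terms after the $K$th has norm at most $3.03\,n_j^{-s}\|c\|_s$. This proves (ii). ∎

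## Appendix C. Proof of Theorem 4.1

The notation here is independent of the previous appendices. As $K$ grows, the largest eigenvalue of $\mathbf G_K$ cannot decrease and the smallest cannot increase. So if the theorem fails, $(g_n)$ is a Riesz basis of $L^2(B^d)$.

Normalize $\|g_n\|=1$, and enlarge $\mathcal A$ to be closed under reflection. At most one $g_n$ is constant. Up to sign, the others are

$$g_n(x)=c_n\psi_n\big(\lambda_n(u_n^Tx-t_n)\big),\qquad c_n,\lambda_n>0,\quad|u_n|=1,\quad u_{n,1}\ge0.$$

Let $m_n$ be the least $m\ge0$ with $\int z^m\psi_n(z)\,dz\ne0$. Call $n$ *admissible* if $2m_n+1>d$. This is the ridgelet admissibility condition of Candès (1999).

### Step 1: Counting neurons

For $0<\rho<1$, let $\mathcal N_\rho$ index the nonconstant neurons that do not vanish identically on $\rho B^d$. Constants may depend on $\rho$.

For each $\lambda_*$, only finitely many $n\in\mathcal N_\rho$ have $\lambda_n\le\lambda_*$. To see this, note that the profile $\psi_n(\lambda_n(t-t_n))$ is $C\lambda_n$-Lipschitz. It has a nonzero linear piece covering a subinterval of $\{|t|\le(1+\rho)/2\}$ of length bounded below. This piece either has slope of modulus at least $c\lambda_n$, or is a constant of modulus at least $c$. Thus $c_n\le C/\lambda_n$, and these $g_n$ are uniformly Lipschitz. They form a precompact subset of a Riesz basis, which must be finite.

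Outside a finite exceptional set, the neurons in $\mathcal N_\rho$ therefore have large $\lambda_n\ge1$ and are supported in $\{|u_n^Tx|\le(1+\rho)/2\}$. In particular $c_n\asymp\lambda_n^{1/2}$. Estimates (9)–(11) concern these neurons.

Measure distances between hyperplanes in $(\mathbb S^{d-1}\times\mathbb R)/\pm$. Suppose two neurons have the same activation, $|\lambda/\lambda'-1|\le\delta$, and $|u-u'|+|t-t'|\le\delta/\lambda$. Then they are $\mathcal O(\delta)$ apart in $L^2$, which the lower Riesz bound forbids for small $\delta$. So for every hyperplane $H$ and all $S>0$, $r\ge1$,

$$\#\{n:S\le\lambda_n\le2S,\ \operatorname{dist}((u_n,t_n),H)\le r/S\}\le Cr^d.\tag{9}$$

Integrating over slices of the ball gives $|\langle g_n,(u_n^Tx-t_n)^{m_n}\rangle|\asymp\lambda_n^{-m_n-1/2}$ for large $\lambda_n$. These polynomials are bounded in a fixed finite-dimensional space. The upper Riesz bound, applied to an orthonormal basis of that space, yields

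$$\sum_n\lambda_n^{-2m_n-1}<\infty.\tag{10}$$

### Step 2: Localization

Write $x=(x_1,x')$ and $\mathcal Z=\mathbb R\times B^{d-1}$. For $p=(p_0,p')\in\mathbb R^d$ and $R\ge1$, define a unitary operator $W=W_{R,p}$ on $L^2(\mathcal Z)$ by

$$Wf(x)=R^{1/2}f\big(R\,l_p(x),x'\big),\qquad l_p(x)=x_1+p_0+p'^Tx'.$$

Choose countably many test functions $f(y,x')=\beta^{(d+2)}(y)\varphi(x')$, with $\beta\in C_c^\infty(\mathbb R)$ and $\varphi\in C_c^\infty(B^{d-1})$, whose span is dense in $L^2(\mathcal Z)$. Fix one of them. For some $\rho<1$, the function $Wf$ is supported in $\rho B^d$ whenever $R$ is large and $p$ is small.

Let $H_p=\{l_p=0\}$ and $d_n=\operatorname{dist}((u_n,t_n),H_p)$. We claim that

$$|\langle Wf,g_n\rangle|^2\le C\min\Big\{\frac{\lambda_n}R,\Big(\frac R{\lambda_n}\Big)^{2m_n+1}\Big\}\big(1+\min\{R,\lambda_n\}\,d_n\big)^{-2d}.\tag{11}$$

Let $\Phi(u,t)$ be the integral of $Wf$ over the hyperplane $u^Tx=t$, and let $\vartheta\in[0,\pi/2]$ be its angle with $H_p$. Some unit vector $v\perp u$ has $|v^T\nabla l_p|\ge\sin\vartheta$. Each of $d+2$ integrations by parts along $v$ gains a factor $(R\sin\vartheta)^{-1}$. Also $\Phi(u,t)=0$ unless $\operatorname{dist}((u,t),H_p)\le C(\vartheta+1/R)$. Applying the same reasoning to derivatives of $Wf$ gives

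$$|\partial_t^i\Phi(u,t)|\le C_iR^{i+1/2}\big(1+R\operatorname{dist}((u,t),H_p)\big)^{-d-2}.$$

Now $\langle Wf,g_n\rangle=c_n\int\psi_n(\lambda_n(t-t_n))\Phi(u_n,t)\,dt$. For $\lambda_n\ge R$, Taylor's formula and the vanishing moments give (11). For $\lambda_n<R$, two powers of the decay factor integrate to at most $C/R$. The other $d$ powers are at most $C(1+\lambda_nd_n)^{-d}$ on the support of the integrand. This again gives (11).

**Case 1: Admissible neurons.** Let $i\in\mathbb Z$ and $r\ge0$. By (9), the sum of (11) over admissible $n$ with $2^iR\le\lambda_n<2^{i+1}R$ and $\min\{R,\lambda_n\}d_n\ge r$ is at most $C2^{-|i|}(1+r)^{-d}$. So for $r\ge1$, the admissible neurons outside the range

$$r^{-1}\le\lambda_n/R\le r,\qquad\min\{R,\lambda_n\}\,d_n\le r\tag{12}$$

contribute at most $C/r$ in total.

**Case 2: The other neurons.** Let $p$ be uniformly distributed on a small cube $[-\epsilon,\epsilon]^d$. The map $p\mapsto H_p$ is bi-Lipschitz there. So the expected sum of (11) over these neurons is at most

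$$C\epsilon^{-d}\sum_n\min\Big\{\frac{\lambda_n}R,\Big(\frac R{\lambda_n}\Big)^{2m_n+1}\Big\}\min\{R,\lambda_n\}^{-d}.$$

Since $2m_n+1\le d$, each term is at most $\lambda_n^{-2m_n-1}$. Each also tends to zero as $R\to\infty$. By (10), the sum tends to zero for fixed $\epsilon$.

The finitely many exceptional neurons, and the possible constant one, contribute $o(1)$. This holds because the measure of the support of $Wf$ tends to zero.

### Step 3: A stationary limit

Let $p_\nu$ be uniform on $[-1/\nu,1/\nu]^d$. By a diagonal choice, take $R_\nu\ge\nu^2$ so that, for every test function, the expectation in Case 2 is eventually at most $2^{-\nu}$. The sums in Case 2 then tend to zero almost surely, under any coupling of the $p_\nu$.

If $u_{n,1}>0$, then on the rescaled ball $W_{R_\nu,p_\nu}^{-1}g_n$ is a multiple of

$$\psi_n\big(\mu(y+q_0+q'^Tx')\big),\qquad\mu=\frac{\lambda_nu_{n,1}}{R_\nu},\qquad q=R_\nu\Big(\frac{(-t_n,u_n')}{u_{n,1}}-p_\nu\Big).\tag{13}$$

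Let $\Lambda_\nu$ be the counting measure of the triples $(\psi_n,\mu,q)$ for admissible $n\in\mathcal N_{1/2}$ with $u_{n,1}>0$. It is locally finite on $\mathcal A\times(0,\infty)\times\mathbb R^d$ by Step 1. By (9), its mass on each compact set is uniformly bounded for large $\nu$.

The laws of $\Lambda_\nu$ are thus tight in the Polish space $\mathcal X$ of locally finite counting measures with the vague topology. Pass to a subsequence. By Skorokhod's representation theorem, we may assume that $(p_\nu,\Lambda_\nu)\to(0,\Lambda)$ almost surely.

Translating every $q$ by a fixed vector amounts to translating $p_\nu$ by $\mathcal O(1/R_\nu)$. This changes its law by $\mathcal O(\nu/R_\nu)$ in total variation. So the law $\mathbb P$ of $\Lambda$ is invariant under translations of $q$.

Almost surely, the normalized functions (13) indexed by $\Lambda$ form a Riesz basis of $L^2(\mathcal Z)$ with the original bounds. Indeed, convergence of $(\mu,q)$ implies $L^2$ convergence of the rescaled neurons, so the inequalities for finite linear combinations persist.

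For completeness, let $f$ be in the span of the test functions. The original basis satisfies $\sum_n|\langle Wf,g_n\rangle|^2\ge c\|f\|^2$. For fixed $r$ and large $\nu$, the admissible neurons in the range (12) belong to $\Lambda_\nu$ and lie in a fixed compact set. All other neurons contribute at most $C_f/r+o(1)$. Letting $\nu\to\infty$ and then $r\to\infty$ gives the same lower bound for $\Lambda$. It extends to all $f\in L^2(\mathcal Z)$ by density and the upper Riesz bound.

### Step 4: Exponentials on a cone

This step and the next adapt the argument of Ortega-Cerdà (2026). Let

$$\mathcal C=\{\zeta=(\xi,\eta)\in\mathbb R\times\mathbb R^{d-1}:|\eta|<|\xi|\}.$$

The Fourier transform in $y$, followed by the substitution $\eta=\xi x'$, gives a unitary map $L^2(\mathcal Z)\to L^2(\mathcal C)$. It sends the basis to the functions

$$h_{\psi,\mu,q}(\zeta)=c_{\psi,\mu}\,|\xi|^{-(d-1)/2}\,\hat\psi(\xi/\mu)\,e^{iq^T\zeta}.$$

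By admissibility, these are square integrable on the larger set $\{|\eta|<|\xi|+1\}$. Let $\mathcal M_\Lambda\subset L^2(\mathbb R^d)$ be the closed span of their restrictions to that set.

Let $\mathcal T$ be the set of rational vectors $t=(0,t')$ with $|t'|<1$. Translation by $t$ multiplies each $h_{\psi,\mu,q}$ by a constant of modulus one. So these functions form a Riesz basis on every $\mathcal C+t$, with the same bounds. Consequently there is a constant $D$ such that, for all $t_1,t_2\in\mathcal T$:

(a) $\|\mathbf 1_{\mathcal C+t_1}F\|\le D\,\|\mathbf 1_{\mathcal C+t_2}F\|$ for all $F\in\mathcal M_\Lambda$;

(b) $\mathbf 1_{\mathcal C+t_1}\mathcal M_\Lambda$ is dense in $L^2(\mathcal C+t_1)$.

Let $\mathcal M$ consist of those $F\in L^2(\mathcal X\times\mathbb R^d)$ with $F(\Lambda,\cdot)\in\mathcal M_\Lambda$ almost surely. The points of $\Lambda$ can be enumerated measurably, so (a) and (b) hold for $\mathcal M$ on the product space. Moreover, $\mathcal M$ is invariant under the unitary group

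$$V_qF(\Lambda,\zeta)=e^{iq^T\zeta}F(\Lambda-q,\zeta),\qquad q\in\mathbb R^d.$$

The translations act strongly continuously on the separable space $L^2(\mathcal X,\mathbb P)$. By the spectral theorem, this space can be identified with some $L^2(Y,\mathsf m)$, with $\mathsf m$ finite, so that translation by $q$ becomes multiplication by $e^{iq^T\theta(y)}$. The constant function becomes a unit vector $e$ supported in $\{\theta=0\}$.

In the variable $z=\zeta+\theta(y)$, the operator $V_q$ is multiplication by $e^{iq^Tz}$. The projection onto $\mathcal M$ therefore commutes with all bounded functions of $z$, and hence is decomposable. That is, $\mathcal M=\int^\oplus\mathcal M(z)\,dz$ for closed subspaces $\mathcal M(z)\subset L^2(Y)$.

On the fiber at $z$, the cutoff $\mathbf 1_{\mathcal C+t}$ acts as $P(z-t)$, where $P(z)$ denotes multiplication by $\mathbf 1_{\mathcal C}(z-\theta(y))$. Inequalities and range closures of decomposable operators are determined fiber by fiber, and $\mathcal T$ is countable. So for almost every $z$ and all $t_1,t_2\in\mathcal T$,

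$$\|P(z-t_1)v\|\le D\|P(z-t_2)v\|\quad(v\in\mathcal M(z)),\qquad\overline{P(z-t_1)\mathcal M(z)}=\operatorname{ran}P(z-t_1).\tag{14}$$

### Step 5: Crossing the boundary

Let $\theta\ne0$. If $z_0$ and $z_0-\theta$ both lie on $\partial\mathcal C$, subtracting their quadratic equations places $z_0$ in an affine hyperplane determined by $\theta$. Since $d\ge3$, a hyperplane meets $\partial\mathcal C$ in a set of surface measure zero. By Fubini's theorem, almost every $z_0\in\partial\mathcal C$ satisfies

$$\mathsf m\{y:\theta(y)\ne0,\ z_0-\theta(y)\in\partial\mathcal C\}=0.\tag{15}$$

By Fubini again, we can choose $z_0$ satisfying (15) and $z$ satisfying (14), with the same nonzero first coordinate and $|z-z_0|<1$. Choose $t_n^\pm\in\mathcal T$ such that $z-t_n^\pm\to z_0$, with $z-t_n^+\in\mathcal C$ and $z-t_n^-\notin\mathcal C$. By (15) and dominated convergence, the projections $P_n^\pm=P(z-t_n^\pm)$ converge strongly to

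$$P^-=P(z_0),\qquad P^+=P(z_0)+\mathbf 1_{\{\theta=0\}}.$$

Passing to the limit in (14) gives, for $v\in\mathcal M(z)$ and every $n$,

$$\|P^+v\|\le D\|P_n^+v\|,\qquad\|P^+v\|\le D\|P^-v\|.\tag{16}$$

Since $e\in\operatorname{ran}P_n^+$, (14) provides $v_n\in\mathcal M(z)$ with $P_n^+v_n\to e$. The sequence $P^+v_n$ is bounded by (16).

Let $Y_N$ be the set on which all the multipliers $P_n^+$ with $n\ge N$ equal one. Up to null sets, the $Y_N$ increase to the support of $P^+$. On $Y_N$ we have $P^+v_n=P_n^+v_n$ for $n\ge N$. It follows that $P^+v_n\to e$ weakly, so $e$ lies in the closure of the subspace $P^+\mathcal M(z)$.

Since $P^-P^+=P^-$, (16) shows that every $w$ in this closure satisfies $\|w\|\le D\|P^-w\|$. But $\|e\|=1$ and $P^-e=0$. This contradiction proves the theorem. ∎
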